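# A Complexity Trichotomy for Split-Free Propositional Inclusion Logic with Arbitrary Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any finite set of propositional team atoms. We prove that satisfiability of conjunctions of these atoms and inclusion atoms is in P, NP-complete, or EXP-complete, according to a decidable criterion. Over every finite domain, the problem is in NP or EXP-complete, and it is in P or EXP-complete if the atoms are union closed. Parameterized by the arity of the inclusion atoms, it is in FPT or paraNP-complete. We also show that satisfiability of propositional inclusion logic is EXP-complete with a single split.

## 1 Introduction

Team semantics evaluates a formula on a set of assignments, called a team, so that the formula can speak about dependencies between variables [27]. Each choice of dependency atoms gives a logic. The *inclusion atom* $\mathbf x\subseteq\mathbf y$, brought to team semantics by Galliani [16], states that every value of $\mathbf x$ in the team is also a value of $\mathbf y$. Satisfiability is NP-complete for propositional dependence and independence logic, where singleton teams suffice [18]. For propositional inclusion logic (PINC) it is EXP-complete [19].

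Mahmood and Virtema [24] studied which features of a formula cause this gap. They proved that bounding the arity of inclusion atoms brings the problem into NP. They also proved that it is in P for formulas without splits (disjunctions), that is, for conjunctions of literals and inclusion atoms. They left open the complexity when the number of splits is the parameter.

For classical satisfiability, the tractable types of constraints are identified by Schaefer's theorem [26] and, over finite domains, by the theorem of Bulatov [9] and Zhuk [28]. We prove the counterpart of Schaefer's theorem for inclusion logic. We replace the literals by an arbitrary finite set $\Delta$ of team atoms and classify the resulting problem $\mathrm{SAT}(\Delta)$. An atom may be a clause, a dependence or independence atom of fixed arity, or any fixed formula of any propositional team logic with a local semantics. No closure property is assumed.

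**Example 1.** Let $\Delta$ consist of the literals and $x\oplus y=z$. Let $N$ be the companion matrix of a primitive polynomial of degree $n$ over $\mathbb F_2$. Using auxiliary variables we can write
$$\mathbf c=10\cdots0\ \land\ \mathbf y=N\mathbf x\ \land\ \mathbf c\subseteq\mathbf x\ \land\ \mathbf y\subseteq\mathbf x .$$
Every model has at least $2^n-1$ assignments. Nevertheless, we shall see that $\mathrm{SAT}(\Delta)$ is in P. With the Horn clause $x\land y\to z$ in place of the equation, the problem is EXP-complete. With the atom "$x,y,z$ are constant and exactly one is true", it is NP-complete: it contains 1-in-3-SAT, and guessing the constants leaves only literals and inclusion atoms.

Table 1 gives an overview. Two decidable conditions on $\Delta$ govern all its rows. *Tameness* separates membership in NP from EXP-completeness. The existence of a *cyclic pair* separates P from NP-completeness, and FPT from paraNP-completeness. Since $\mathrm P\ne\mathrm{EXP}$, the classification of union closed atoms needs no complexity assumption.

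| Atoms in $\Delta$ | Domain | Arity of inclusion atoms | Complexity | Theorem |
|---|---|---|---|---|
| arbitrary | $\{0,1\}$ | unbounded | P, NP-complete or EXP-complete | 18 |
| union closed | finite | unbounded | P or EXP-complete | 16 |
| arbitrary | finite | unbounded | in NP or EXP-complete | 16 |
| arbitrary | finite | at most $k$, for fixed $k\ge r$ | P or NP-complete | 17 |
| arbitrary | finite | parameter | FPT or paraNP-complete | 17 |

*Table 1. Complexity of $\mathrm{SAT}(\Delta)$ for finite $\Delta$. Here $r\ge2$ bounds the arities in $\Delta$.*

Two consequences concern inclusion logic itself. One split already makes PINC EXP-complete (Corollary 14), which answers the question of Mahmood and Virtema. Moreover, on every fixed finite structure, evaluating disjunction-free sentences of first-order inclusion logic under lax semantics is in P or EXP-complete (Corollary 15). Without inclusion atoms this is quantified constraint satisfaction, which realizes many different complexities [29]. Thresholds for the data complexity of inclusion logic, where the formula is fixed instead, were found by Hannula and Hella [17].

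Conjunctions of propositional team atoms are the *set constraints* of Bodirsky and Hils [6], who identified a maximal tractable class of them. Our team operations generalize the two operations that define their class. Our reduction to a finite structure resembles that of Bodirsky and Mottet [7], but it stores witnesses in place of relying on finitely many forbidden patterns. The witnesses are those behind the small models of [24].

The algorithms use the theory of few subpowers [4, 20], recently applied to constraints given by automata by Kalampakas [22]. The lower bound uses Barto's theorem [2] and a gadget related to the pentagons of Bova, Chen and Valeriote [8], who obtained coNP-hardness of comparing primitive positive formulas. Our derivation of the gadget follows the modularity test of Dent, Kearnes and Szendrei [14]. Encoding machine steps as permutations of attributes goes back to Casanova, Fagin and Papadimitriou [11].

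## 2 Preliminaries

We assume familiarity with P, NP and EXP. A parameterized problem is in FPT if it is decidable in time $f(k)\cdot|x|^{O(1)}$ for a computable $f$, and in paraNP if this holds nondeterministically. A problem in paraNP that is NP-hard for one value of the parameter is paraNP-complete [15, Theorem 2.14].

**Teams and atoms.** Fix a finite domain $A$. A *team* is a nonempty set $T$ of assignments from a finite set of variables to $A$. For a tuple $\mathbf x$ of variables, possibly with repetitions, let $T[\mathbf x]:=\{s(\mathbf x)\mid s\in T\}$. Let $\mathcal P_r$ be the set of nonempty $r$-ary relations on $A$. An *atom* of arity $r$ is a set $\mathcal D\subseteq\mathcal P_r$, and
$$T\models\mathcal D(\mathbf x)\ \text{ iff }\ T[\mathbf x]\in\mathcal D,\qquad T\models\mathbf x\subseteq\mathbf y\ \text{ iff }\ T[\mathbf x]\subseteq T[\mathbf y].$$
The arity of $\mathbf x\subseteq\mathbf y$ is $|\mathbf x|=|\mathbf y|$. We write $x=y$ for $xy\subseteq xx$. An atom is *union closed* if $R,S\in\mathcal D$ implies $R\cup S\in\mathcal D$. A relation $R$ gives the *flat* atom $R(\mathbf x)$, which states that $T[\mathbf x]\subseteq R$. Flat atoms and inclusion atoms are preserved by unions of teams. The product of teams on disjoint variables satisfies every atom that one of the factors satisfies.

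A *language* $\Delta$ is a finite set of atoms. A *$\Delta$-formula* is a conjunction of atoms from $\Delta$ and inclusion atoms, and a *model* is a team satisfying it. The problem $\mathrm{SAT}(\Delta)$ asks whether a given $\Delta$-formula has a model. In $\mathrm{SAT}_k(\Delta)$ the inclusion atoms have arity at most $k$.

An atom is *padded* to a larger arity by repeating the last coordinate of its relations. An atom and its padding define each other using equalities and no new variables. We therefore assume that all atoms of $\Delta$ have the same arity $r$, the maximum of 2 and the original arities.

We call a satisfiability problem *exponentially hard* if it is EXP-hard and, for some $\varepsilon>0$, no algorithm decides it in time $2^{\varepsilon n}|\phi|^{O(1)}$, where $n$ is the number of variables of $\phi$. Polynomial-time reductions that add constantly many variables preserve this property.

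**Structures and polymorphisms.** All structures are finite and have a finite relational signature. For a structure $\mathbb A$, we write $\mathrm{SAT}(\mathbb A)$ for the problem given by the flat atoms of its relations. Its restriction to formulas without inclusion atoms is the constraint satisfaction problem $\mathrm{CSP}(\mathbb A)$. A *polymorphism* is a homomorphism $\mathbb A^m\to\mathbb A$. The *core* of $\mathbb A$ is a smallest induced substructure onto which $\mathbb A$ retracts. All endomorphisms of a core are automorphisms.

An operation is *cyclic* if it is invariant under the cyclic shift of its arguments. We call a structure *Taylor* if it has a cyclic polymorphism of prime arity.

**Proposition 2.** Let $\mathbb A$ be a structure.

1. $\mathbb A$ is Taylor iff it has a polymorphism with $s(x,y,z,x)=s(y,x,y,z)$ [3, 23]. In particular, this is decidable.
2. $\mathrm{CSP}(\mathbb A)$ is in P if $\mathbb A$ is Taylor [9, 28], and NP-complete otherwise [10].
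3. Given both a Taylor structure $\mathbb A$ and an instance, of total length $N$, $\mathrm{CSP}(\mathbb A)$ is decidable in time $f(|A|)\cdot N^{O(1)}$ for a computable $f$ [5, Theorem 1.1].

Only the FPT statement of Theorem 17 uses the third item.

An *$\ell$-edge operation*, for $\ell\ge2$, is an $(\ell+1)$-ary operation $e$ satisfying
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
as well as $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in a position $i\ge4$.

**Proposition 3** ([4], [20, Theorem 3.10 and Section 4]; see also [22, Lemma 4.4]). Fix an $\ell$-edge operation $e$ on a finite set $B$. There is a set $\mu\subseteq B^2$ for which the following holds. Define a *feature* of $X\subseteq B^n$ to be either

- a pair $(I,u)$ with $|I|<\ell$ and $u$ in the projection of $X$ to $I$, or
- a triple $(i,a,b)$ with $(a,b)\in\mu$ such that two tuples of $X$ agree before position $i$ and have the values $a$ and $b$ there.

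A *representation* of $X$ is a subset with the same features. Every $e$-closed relation is the $e$-closure of each of its representations. From representations of $e$-closed relations $X$ and $Y$, one can compute in polynomial time representations of $X\times Y$, of any projection of $X$, and of $\{t\in X\mid(t_{i_1},\dots,t_{i_q})\in S\}$ for a fixed $e$-closed $S$.

There are polynomially many possible features. We always prune representations to at most two tuples per feature.

**Proposition 4** (Day [13] and Barto [2], with [4]). Suppose that a structure has polymorphisms $d_0,\dots,d_h$ such that $d_0(x,y,z,u)=x$, $d_h(x,y,z,u)=u$, and
$$\begin{aligned}
d_j(x,y,y,x)&=x&&\text{for all }j,\\
d_j(x,x,u,u)&=d_{j+1}(x,x,u,u)&&\text{for even }j<h,\\
d_j(x,y,y,u)&=d_{j+1}(x,y,y,u)&&\text{for odd }j<h.
\end{aligned}$$
Then it has an edge polymorphism. Moreover, it is decidable whether a structure has an edge polymorphism.

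A *near-unanimity* operation has arity at least three and returns $x$ whenever at most one argument differs from $x$.

**Proposition 5.**

1. (Baker and Pixley [1].) If $R$ is closed under an $(\ell+1)$-ary near-unanimity operation, then $R$ contains every tuple whose $\ell$-ary projections all lie in the corresponding projections of $R$.
2. (Post's lattice [25].) Every structure on $\{0,1\}$ satisfies one of the following:
   - (i) it has a near-unanimity polymorphism;
   - (ii) all its polymorphisms are affine over $\mathbb F_2$, and $x\oplus y\oplus z$ is among them;
   - (iii) each of its polymorphisms depends on at most one variable, or is a conjunction or disjunction of variables.

## 3 Algebraic Representation of the Atoms

In order to apply these results, we associate ordinary finite structures with a language $\Delta$.

**Constants.** For a structure $\mathbb A$ and $t\in A^q$, let $(\mathbb A,t)$ be the expansion by the unary relations $P_i=\{t_i\}$. For nonempty $R\subseteq A^q$, define the direct product
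$$\mathbb A\langle R\rangle:=\prod_{t\in R}(\mathbb A,t).$$
Let $\theta$ be a formula over this structure and $\mathbf c$ a fresh $q$-tuple of variables. We obtain $\theta^{\mathbf c}$ by replacing each $\mathbf x\subseteq\mathbf y$ with $\mathbf{xc}\subseteq\mathbf{yc}$, and each $P_i(z)$ with $z=c_i$.

**Lemma 6.** If $\theta$ is satisfiable over $\mathbb A\langle R\rangle$, then $\theta^{\mathbf c}$ has a model over $\mathbb A$ with $T[\mathbf c]=R$. Conversely, if $\theta^{\mathbf c}$ has a model with $T[\mathbf c]\supseteq R$, then $\theta$ is satisfiable over $\mathbb A\langle R\rangle$.

*Proof.* A formula is satisfiable over a direct product iff it is satisfiable over every factor: project a model, or take the direct product of models. A team $T$ satisfies $\theta^{\mathbf c}$ iff, for each $t\in T[\mathbf c]$, the subteam $\{s\in T\mid s(\mathbf c)=t\}$ satisfies $\theta$ over $(\mathbb A,t)$. Both claims follow. ∎

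**Team operations.** An *$m$-ary team operation* is a nonempty set $F$ of functions $(A^L)^m\to A$, for some $L\ge1$. Thus the arguments come in $m$ *blocks*. It acts on teams, and likewise on relations, by coordinatewise application:
$$F(T_1,\dots,T_m):=\{f(\bar s_1;\dots;\bar s_m)\mid f\in F,\ \bar s_i\in T_i^L\}.$$
This action is monotone, and $F(T_1,\dots,T_m)[\mathbf x]=F(T_1[\mathbf x],\dots,T_m[\mathbf x])$. Hence it preserves every inclusion atom.

We say that $F$ *preserves* $\Delta$ if $F(R_1,\dots,R_m)\in\mathcal D$ whenever $\mathcal D\in\Delta$ and $R_1,\dots,R_m\in\mathcal D$. In that case $F$ maps models of a $\Delta$-formula to models. Padding does not affect preservation. Team operations compose: substitute members of the inner operations, on disjoint variables and in all possible ways, for the arguments of members of the outer one.

A *retraction* of $\Delta$ is a unary team operation $E$ preserving $\Delta$ such that $\Gamma:=\{E(R)\mid R\in\mathcal P_r\}$ has the least possible size among such operations, and $E(R)=R$ for all $R\in\Gamma$. Retractions exist, because every self-map of a finite set has an idempotent power.

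**Lemma 7.** Let $E$ be a retraction with range $\Gamma$, and let the unary team operations $F,F'$ preserve $\Delta$.

1. Some unary $H$ preserving $\Delta$ satisfies $HF(R)=R$ for all $R\in\Gamma$.
2. If $F(R)\subseteq F'(R)$ for all $R\in\Gamma$, then $EF$ and $EF'$ agree on $\Gamma$.

*Proof.* The range of $EFE$ is contained in $\Gamma$, so it equals $\Gamma$. Thus $EF$ permutes $\Gamma$. If $q$ is the order of this permutation, take $H:=(EF)^{q-1}E$. For the second item, we have $EF(R)\subseteq EF'(R)$. The sizes of the two sides have the same sum over $R\in\Gamma$, so equality holds. ∎

**Definition 8.** A language is *tame* if it has a retraction, with range $\Gamma$, such that the core of $(A;\Gamma)\langle R\rangle$ has an edge polymorphism for every $R\in\Gamma$.

Tameness is decidable. Indeed, by identifying and permuting variables in all possible ways, every unary team operation can be replaced by one with $L=|A|^r$ that has the same action on $\mathcal P_r$. This leaves finitely many candidates, to which Proposition 4 applies.

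The next lemma makes the relations of $\Gamma$ available inside formulas. It adapts the indicator problem of [21].

**Lemma 9.** Let $E$ be a retraction with range $\Gamma$. There is a $\Delta$-formula $\Lambda$, with tuples $\mathbf u_R$ of variables for $R\in\Gamma$, such that:

1. $\Lambda$ has a model with $T[\mathbf u_R]=R$ for all $R\in\Gamma$;
2. every satisfiable $\Delta$-formula $\Lambda\land\psi$ has such a model.

*Proof.* Let $L:=|A|^r$ and take a variable $v_{\mathbf a}$ for each $\mathbf a\in A^L$. An assignment is then a function $f\colon A^L\to A$, and a team is a unary team operation. For $\tau=(t_1,\dots,t_L)\in(A^r)^L$, let $\mathbf v_\tau$ be the $r$-tuple of variables indexed by the columns of $\tau$. The value of $\mathbf v_\tau$ under $f$ is $f(t_1,\dots,t_L)$. Write $[\tau]:=\{t_1,\dots,t_L\}$ and define
$$\Lambda:=\bigwedge_{[\tau]\subseteq[\tau']}\mathbf v_\tau\subseteq\mathbf v_{\tau'}\ \land\bigwedge_{\mathcal D\in\Delta,\ [\tau]\in\mathcal D}\mathcal D(\mathbf v_\tau).$$
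For each $R\in\mathcal P_r$, let $\mathbf u_R:=\mathbf v_\tau$ for some $\tau$ with $[\tau]=R$. The team of the $L$ projections has $T[\mathbf v_\tau]=[\tau]$, which proves the first item.

Now let $T\models\Lambda\land\psi$, and let $F$ be its restriction to the variables $v_{\mathbf a}$. The inclusion atoms of $\Lambda$ give
$$F(R)=\bigcup_{\tau\in R^L}T[\mathbf v_\tau]=T[\mathbf u_R].$$
The remaining atoms of $\Lambda$ then show that $F$ preserves $\Delta$. With $H$ from Lemma 7, the team $H(T)$ is the required model. ∎

**The type structure.** Let $k\ge r$, and pad $\Delta$ to arity $k$. The elements of the structure $\mathbb M_k$ are the pairs $(R,h)$ with $R\in\mathcal P_k$ and $h\colon R\to A$. We call $R$ the *label*. The relations are:

- for each $\mathcal D\in\Delta$, the set $\mathcal D^*$ of elements with label in $\mathcal D$;
- the binary relation $\sqsubseteq$, stating that the first label is contained in the second;
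- for $i\le k$, the set $\mathsf{Pr}_i$ of all $(R,h)$ with $h(t)=t_i$ for $t\in R$;
- the relation $\mathsf{In}$ of all $((R,h_1),\dots,(R,h_k),(S,h))$ such that $(h_1(t),\dots,h_k(t))\in S$ for all $t\in R$.

**Lemma 10.** $\mathrm{SAT}_k(\Delta)$ and $\mathrm{CSP}(\mathbb M_k)$ are polynomial-time equivalent.

*Proof.* Given a formula, pad its inclusion atoms to arity $k$. Let $\mathbf x_1,\dots,\mathbf x_m$ list the arguments of its $\Delta$-atoms and the sides of its inclusion atoms. Take variables $\rho_j$ and $(j,x)$, for $j\le m$ and each variable $x$. Impose the following constraints:

- $\mathcal D^*(\rho_j)$ for each conjunct $\mathcal D(\mathbf x_j)$, and $\rho_i\sqsubseteq\rho_j$ for each conjunct $\mathbf x_i\subseteq\mathbf x_j$;
- $(j,x)\sqsubseteq\rho_j$ and $\rho_j\sqsubseteq(j,x)$ for all $j,x$;
- $\mathsf{Pr}_i((j,x))$ if $x$ is the $i$th entry of $\mathbf x_j$;
- $\mathsf{In}((j,y_1),\dots,(j,y_k),\rho_i)$ for all $i,j$, where $\mathbf x_i=y_1\cdots y_k$.

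A solution amounts to relations $R_j$ obeying the first item, together with assignments $s_{j,t}$ for $t\in R_j$ such that $s_{j,t}(\mathbf x_j)=t$ and $s_{j,t}(\mathbf x_i)\in R_i$ for all $i$. These assignments form a team with $T[\mathbf x_j]=R_j$, which is a model. Conversely, such assignments can be selected from any model.

For the other reduction, take an instance of $\mathrm{CSP}(\mathbb M_k)$. Partition its variables into the finest classes such that the first $k$ arguments of each $\mathsf{In}$-constraint lie in one class. Give each class a fresh $k$-tuple, and write $\mathbf c_z$ for the tuple of the class of $z$. Translate the constraints as follows:
$$\begin{aligned}
\mathcal D^*(z)&\mapsto\mathcal D(\mathbf c_z),& z\sqsubseteq z'&\mapsto\mathbf c_z\subseteq\mathbf c_{z'},\\
\mathsf{Pr}_i(z)&\mapsto z=(\mathbf c_z)_i,&\mathsf{In}(z_1,\dots,z_k,z)&\mapsto z_1\cdots z_k\subseteq\mathbf c_z.
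\end{aligned}$$
In a solution, the variables $z$ of one class have values $(R,h_z)$ with a common label. For each $t\in R$, take the assignment $\mathbf c_z\mapsto t$, $z\mapsto h_z(t)$. This gives one team per class, and their product is a model.

Conversely, let $T$ be a model. For each class and each $t\in T[\mathbf c_z]$, select one $s_t\in T$ with $s_t(\mathbf c_z)=t$. Mapping $z$ to $(T[\mathbf c_z],\,t\mapsto s_t(z))$ gives a solution. ∎

**Cyclic pairs.** We next show that the complexity of $\mathbb M_k$ does not depend on $k$. A *shift* of a function $(A^L)^p\to A$ is obtained by permuting its blocks cyclically. The function is *invariant* if it equals its shifts. For $p$-ary team operations $F$ and $C$, define the unary team operations
$$\hat F(T):=F(T,\dots,T),\qquad C^\circ(T):=\{f(\bar s;\dots;\bar s)\mid f\in C,\ \bar s\in T^L\}.$$
A *cyclic pair* for $\Delta$ consists of a team operation $F$ of prime arity that is closed under shifts, and a nonempty set $C\subseteq F$ of invariant functions, such that $F$ and $C^\circ$ preserve $\Delta$.

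**Lemma 11.** For every $k\ge r$, the structure $\mathbb M_k$ is Taylor iff $\Delta$ has a cyclic pair.

*Proof.* Let $g$ be a cyclic polymorphism of prime arity $p$. Since $g$ preserves $\sqsubseteq$, the label of its value depends only on the labels $\bar R=(R_1,\dots,R_p)$ of its arguments. Call this label $\gamma(\bar R)$. The map $\gamma$ preserves each $\mathcal D\in\Delta$.

Index the positions of a block by $A^k$, so that a block is a function $h_i\colon A^k\to A$. For $t\in\gamma(\bar R)$, put
$$f_{\bar R,t}(h_1;\dots;h_p):=h(t),\quad\text{where }g\big((R_1,h_1|_{R_1}),\dots,(R_p,h_p|_{R_p})\big)=(\gamma(\bar R),h).$$
Let $F$ consist of all these functions, and $C$ of those with $R_1=\dots=R_p$. As $g$ is cyclic, $F$ is closed under shifts and the members of $C$ are invariant.

Let $\bar S\in\mathcal P_k^p$. Preservation of $\mathsf{In}$ says that applying $f_{\bar R,t}$ to tuples from $S_i$ in block $i$ gives a tuple of $\gamma(\bar S)$. Hence $F(\bar S)\subseteq\gamma(\bar S)$. Conversely, let $t\in\gamma(\bar S)$. In block $i$, put each $u\in S_i$ at position $u$, and fill the other positions with any member of $S_i$. Preservation of the relations $\mathsf{Pr}_j$ shows that $f_{\bar S,t}$ returns $t$. Thus $F(\bar S)=\gamma(\bar S)$. If all $S_i$ equal $S$, the blocks can be chosen equal, so $C^\circ(S)=\gamma(S,\dots,S)$. Therefore $(F,C)$ is a cyclic pair.

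For the other direction, let $(F,C)$ be a cyclic pair, and let $E$ be a retraction of $\Delta$ padded to arity $k$. The composite
$$G(T_1,\dots,T_p):=E\big(F(E(T_1),\dots,E(T_p))\big)$$
preserves $\Delta$ and is closed under shifts. For each $\bar S\in\mathcal P_k^p$ and $t\in G(\bar S)$, choose a *witness*: a function $f\in G$ and sequences $\bar t_i$ of tuples from $S_i$ with $f(\bar t_1;\dots;\bar t_p)=t$. Define
$$g\big((S_1,h_1),\dots,(S_p,h_p)\big):=\big(G(\bar S),\ t\mapsto f(h_1(\bar t_1);\dots;h_p(\bar t_p))\big),$$
using the witness of $(\bar S,t)$. Then $g$ preserves $\mathcal D^*$ because $G$ preserves $\Delta$, and it preserves $\sqsubseteq$ because $G$ is monotone. It preserves $\mathsf{Pr}_j$ by the witness equation. It preserves $\mathsf{In}$ because the first $k$ coordinates use the same witness, and $f\in G$.

It remains to choose the witnesses so that $g$ is cyclic. If $\bar S$ is not constant, its $p$ shifts are distinct. We choose witnesses for one of them and shift these for the others. If $\bar S=(S,\dots,S)$, then Lemma 7(2) gives
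$$G(\bar S)=E\hat FE(S)=EC^\circ E(S).$$
So each $t$ has a witness whose middle layer uses only members of $C$, and whose inner functions and sequences $\bar t_i$ are the same in all blocks. Its function $f$ is invariant, as required. ∎

## 4 Complexity of inclusion logic with flat atoms

We start with flat atoms, to which the general case will be reduced. The lower bound connects copies of a small switch in series and in parallel, and it uses inclusion atoms to iterate this network.

**Lemma 12.** Let $\mathbb B$ contain all singleton unary relations and have no edge polymorphism. Then $\mathrm{SAT}(\mathbb B)$ is exponentially hard, even if no variable occurs twice on the same side of an inclusion atom.

*Proof.* Let $D:=\{(a,b)\in B^2\mid a\ne b\}$. It is nonempty, since a one-element structure has an edge polymorphism. Let $\alpha,\beta\in B^D$ be the first and second projection. Let $\mathsf{Sw}\subseteq(B^D)^3$ consist of the triples
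$$\big(f(\alpha,\alpha,\beta,\beta,\beta),\ f(\alpha,\beta,\alpha,\beta,\alpha),\ f(\alpha,\beta,\alpha,\beta,\beta)\big),$$
where $f$ ranges over the 5-ary polymorphisms of $\mathbb B$. The five projections show that
$$(\alpha,\alpha,\alpha),\ (\alpha,\beta,\beta),\ (\beta,\alpha,\alpha),\ (\beta,\beta,\beta),\ (\beta,\alpha,\beta)\in\mathsf{Sw}.\tag{1}$$

A *register* is a tuple of distinct variables indexed by $D$. For disjoint registers, $\mathsf{Sw}(X,Y,Z)$ is expressed by a fixed conjunction of flat atoms with auxiliary variables. Take one variable for each element of $B^5$, and state that their values form a polymorphism. Use $X_{ab},Y_{ab},Z_{ab}$ as the variables for $(a,a,b,b,b)$, $(a,b,a,b,a)$ and $(a,b,a,b,b)$. These elements of $B^5$ are pairwise distinct.

Let $\leadsto$ be the reflexive and transitive closure of $\{(y,z)\mid(\alpha,y,z)\in\mathsf{Sw}\}$.

**Claim I.** $\alpha\not\leadsto\beta$.

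*Proof of Claim.* Otherwise there are polymorphisms $f_1,\dots,f_m$ with
$$\begin{aligned}
f_i(x,x,y,y,y)&=x,& f_i(x,y,x,y,y)&=f_{i+1}(x,y,x,y,x)\quad(i<m),\\
f_1(x,y,x,y,x)&=x,& f_m(x,y,x,y,y)&=y.
\end{aligned}$$
These identities also hold for $x=y$, since polymorphisms preserve singletons. Define 4-ary operations in $x,y,z,u$ by
$$d_0:=x,\quad d_{2i-1}:=f_i(x,u,y,z,y),\quad d_{2i}:=f_i(x,u,y,z,z),\quad d_{2m+1}:=u.$$
The first identity gives $d_j(x,y,y,x)=x$. The other three give the equations of Proposition 4 for even $j$. The equations for odd $j$ hold by definition. Hence $\mathbb B$ has an edge polymorphism, a contradiction. ◁

A *program* of width $n$ is a finite set of *rules*, each a nonempty list of *premises*. A premise is either a *test* $i\le n$ or a *call* $\sigma$, which is a permutation of $\{1,\dots,n\}$. Let $W\subseteq\{0,1\}^n$ be the least set that contains $w$ whenever all premises of some rule hold at $w$. Here the test $i$ holds if $w_i=1$, and the call $\sigma$ holds if $w_{\sigma(1)}\cdots w_{\sigma(n)}\in W$.

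**Claim II.** Fix a problem $Q$ decidable in time $2^{O(\ell)}$. From an input of length $\ell$, one can compute in polynomial time a program of width $O(\ell)$ with $O(1)$ premises, and a word $w^0$, such that the input is in $Q$ iff $w^0\notin W$.

*Proof of Claim.* The complement of $Q$ is accepted by a one-tape alternating machine in linear space [12]. Regard its tape as a cycle of $O(\ell)$ cells, numbered relative to the head. Encode a configuration with one bit for each state and one bit for each pair of a cell and a symbol.

Consider a transition from state $q$ and symbol $a$ to state $q'$ and symbol $a'$. On the configurations to which it applies, it permutes the bits: it exchanges $q$ with $q'$, exchanges $(0,a)$ with $(0,a')$, and rotates the cells.

An accepting state $q$ gets the rule consisting of the test $q$. An existential pair $(q,a)$ gets one rule per transition, consisting of the tests $q$ and $(0,a)$ and the corresponding call. A universal pair gets one rule with these two tests and the calls of all its transitions. The code of a configuration is then in $W$ iff the machine accepts from it. Let $w^0$ encode the initial configuration. ◁

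We now construct a formula $\theta$. Encode the bit 1 by $\alpha$ and the bit 0 by $\beta$, and write $\tilde w$ for the code of a word $w$. Take registers $X_1,\dots,X_n,Y,Z$. For each rule with $h$ premises, take registers $Z_0,\dots,Z_h$, where $Z_0=Y$, $Z_h=Z$, and the others are fresh. The $j$th premise contributes
$$\begin{aligned}
&\mathsf{Sw}(X_i,Z_{j-1},Z_j)&&\text{if it is the test }i,\\
&X_{\sigma(1)}\cdots X_{\sigma(n)}Z_{j-1}Z_j\subseteq X_1\cdots X_nYZ&&\text{if it is the call }\sigma.
\end{aligned}$$
Finally, add $\mathbf b\subseteq X_1\cdots X_nYZ$, where $\mathbf b$ is a fresh tuple fixed to $(\tilde w^0,\alpha,\beta)$ by singleton relations. We show that $\theta$ is satisfiable iff $w^0\notin W$.

Let $T\models\theta$ and $K:=T[X_1\cdots X_nYZ]$. We prove by induction on the definition of $W$ that
$$w\in W\text{ and }(\tilde w,y,z)\in K\quad\text{imply}\quad y\leadsto z.$$
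Take $s\in T$ with this value, and a rule that puts $w$ into $W$. For each premise we have $s(Z_{j-1})\leadsto s(Z_j)$. For a test this holds because $s(X_i)=\alpha$. For a call it follows from the inclusion atom and the induction hypothesis. Hence $y\leadsto z$. Since $(\tilde w^0,\alpha,\beta)\in K$, Claim I gives $w^0\notin W$.

For the other direction, suppose that $w^0\notin W$, and let
$$K:=\{(\tilde w,\alpha,\alpha),(\tilde w,\beta,\beta)\mid w\in\{0,1\}^n\}\cup\{(\tilde w,\alpha,\beta)\mid w\notin W\}.$$
We extend each $(\tilde w,y,z)\in K$ to an assignment. If $y=z$, all intermediate registers get the value $y$. Otherwise $w\notin W$, so each rule has a premise that fails at $w$, say the $j$th. Give $Z_0,\dots,Z_{j-1}$ the value $\alpha$, and give $Z_j,\dots,Z_h$ the value $\beta$. By (1), the auxiliary variables of all switches can be filled in. Give $\mathbf b$ its prescribed value. The left side of every inclusion atom now takes a value in $K$, so these assignments form a model.

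The formula has at most $c\ell$ variables for a constant $c$. By padding, $Q$ can be chosen EXP-complete. By the time hierarchy theorem, it can also be chosen outside $\mathrm{DTIME}(2^\ell)$, which gives the time bound with $\varepsilon=1/(2c)$. ∎

**Theorem 13.** For every structure $\mathbb A$, the problem $\mathrm{SAT}(\mathbb A)$ is decidable in time $2^{O(n)}|\phi|^{O(1)}$. It is in P if the core of $\mathbb A$ has an edge polymorphism, and exponentially hard otherwise.

*Proof.* Homomorphisms map models to models, so we may replace $\mathbb A$ by its core $\mathbb B$. Let $X_0$ be the set of assignments satisfying the flat atoms of $\phi$, and let
$$X_{i+1}:=\{s\in X_i\mid s(\mathbf x)\in X_i[\mathbf y]\text{ for every conjunct }\mathbf x\subseteq\mathbf y\}.\tag{2}$$
Every model is contained in every $X_i$, and the limit is a model if it is nonempty. Computing the sets explicitly gives the first bound.

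Suppose that $\mathbb B$ has an edge polymorphism $e$. If $\phi$ has $m$ inclusion atoms, then $X_{i+1}$ is obtained from the product of $m+1$ copies of $X_i$ by imposing equalities and projecting. Hence every $X_i$ is $e$-closed. By Proposition 3, we can compute a representation of $X_0$, and one of $X_{i+1}$ from one of $X_i$, in polynomial time. If $X_{i+1}$ and $X_i$ have the same features, then $X_{i+1}$ generates $X_i$, so they are equal. Every earlier round loses a feature. The limit is therefore reached, and recognized, after polynomially many rounds.

Suppose that $\mathbb B$ has no edge polymorphism. Let $t$ enumerate $B$, so that Lemma 12 applies to $(\mathbb B,t)$. Let $\delta(\mathbf c)$ be the conjunction of all flat atoms of $\mathbb B$ that hold when $\mathbf c=t$. We reduce $\theta$ to $\theta^{\mathbf c}\land\delta(\mathbf c)$. In any model of the latter formula, each value of $\mathbf c$ is $g(t)$ for an endomorphism $g$ of $\mathbb B$. This is an automorphism, and applying $g^{-1}$ gives a model with $t\in T[\mathbf c]$. Lemma 6 shows that the reduction is correct. ∎

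Recall that PINC is built from literals and inclusion atoms using $\land$ and $\lor$. Under *lax* semantics, $T\models\psi\lor\chi$ if $T=T_1\cup T_2$ with $T_1\models\psi$ and $T_2\models\chi$. A part may be empty, in which case it satisfies every formula. *Strict* semantics requires the parts to be disjoint.

**Corollary 14.** Satisfiability of PINC-formulas with one split is EXP-complete under lax semantics. Hardness also holds under strict semantics, and when no variable is repeated on one side of an inclusion atom.

*Proof.* Membership is proved in [19]. Let $\mathsf{Horn}$ be the relation $x\land y\to z$. With literals and auxiliary variables, it defines $\{0,1\}^\ell\setminus\{1^\ell\}$ for every $\ell$. No $\ell$-edge operation preserves this relation, as one sees by setting $x=1$ and $y=0$ in its $\ell$ identities. So Lemma 12 applies to $(\{0,1\};\mathsf{Horn},\{0\},\{1\})$.

We may assume that each $\mathsf{Horn}(x,y,z)$ has distinct variables. Indeed, we can drop it if $z\in\{x,y\}$, and replace $y$ by a fresh true variable if $y=x$. Now replace each $\mathsf{Horn}(x,y,z)$ by $xyz\subseteq abc$, and add a single copy of
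$$\lambda:=(uv\subseteq ad)\land\big((a\land d\land bc\subseteq uv)\lor\neg a\big)$$
on fresh variables.

In a model of $\lambda$, every assignment satisfies $a\to d$, and hence also $u\to v$. Assignments with $a=1$ lie in the left part, so they satisfy $b\to c$. Thus $T[abc]\subseteq\mathsf{Horn}$, and every model of the new formula satisfies the old one.

Conversely, take all assignments satisfying $a\to d$, $u\to v$ and $a\land b\to c$, and partition them by the value of $a$. This is a model of $\lambda$ with $T[abc]=\mathsf{Horn}$. Its product with a model of the old formula satisfies the new one. ∎

Next, consider first-order sentences built from relational atoms, equalities and inclusion atoms using $\land$, $\exists$ and $\forall$. Negated relations can be added to the signature. Under lax semantics we may assume that no variable is quantified twice [16]. Then $T\models\exists y\,\psi$ iff $\psi$ holds in some team on the additional variable $y$ whose restriction is $T$, and $T\models\forall y\,\psi$ iff $T\times A\models\psi$. A sentence is true if the team containing just the empty assignment satisfies it.

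**Corollary 15.** Fix a structure $\mathbb A$ with $d$ elements. Truth of such sentences in $\mathbb A$ is in P if the core of $\mathbb A\langle A^d\rangle$ has an edge polymorphism, and EXP-complete otherwise.

*Proof.* We show that the problem is equivalent to $\mathrm{SAT}(\mathbb A\langle A^d\rangle)$. By Lemma 6, an instance $\theta(\mathbf x)$ is satisfiable iff $\forall\mathbf c\,\exists\mathbf x\,\theta^{\mathbf c}$ is true.

Conversely, take a sentence. Give each subformula occurrence $\psi$ its own copy $\mathbf x_\psi$ of the variables quantified above it. Form the conjunction of $P_1(z_1),\dots,P_d(z_d)$, for fresh $z_i$, and the following atoms, omitting those of arity zero.

- For atomic $\psi$, take $\psi$ itself on the variables $\mathbf x_\psi$.
- For each conjunct $\chi$ of $\psi$, take $\mathbf x_\psi\subseteq\mathbf x_\chi$ and $\mathbf x_\chi\subseteq\mathbf x_\psi$.
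- For $\psi=\exists y\,\chi$ or $\psi=\forall y\,\chi$, with $\mathbf x_\chi=\mathbf x'y'$, take $\mathbf x_\psi\subseteq\mathbf x'$ and $\mathbf x'\subseteq\mathbf x_\psi$. In the universal case, add $\mathbf x'z_i\subseteq\mathbf x'y'$ for all $i\le d$.

If the sentence is true, take the product of the teams in a successful evaluation. With $\mathbf z=t$, it is a model over $(\mathbb A,t)$, for every $t$. If there is a model over a factor in which $t$ enumerates $A$, its projections to the tuples $\mathbf x_\psi$ form a successful evaluation. ∎

## 5 Complexity of inclusion logic with arbitrary atoms

We write a $\Delta$-formula as $\phi=\Sigma\land\bigwedge_{j\le m}\mathcal D_j(\mathbf x_j)$, where $\Sigma$ collects the inclusion atoms. We assume $m\ge1$, since otherwise a constant assignment gives a model. The *profile* of a team $T$ is $(T[\mathbf x_j])_{j\le m}$.

**Theorem 16.** Let $\Delta$ be a language over a finite domain. If $\Delta$ is not tame, then $\mathrm{SAT}(\Delta)$ is EXP-complete and exponentially hard. If $\Delta$ is tame, then $\mathrm{SAT}(\Delta)$ is in NP. If $\Delta$ is tame and its atoms are union closed, then $\mathrm{SAT}(\Delta)$ is in P.

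*Proof.* Fix a retraction $E$ with range $\Gamma$, witnessing tameness if possible, and let $\mathbb A:=(A;\Gamma)$.

Suppose first that $\Delta$ is not tame. By Theorem 13, $\mathrm{SAT}(\mathbb A\langle R\rangle)$ is exponentially hard for some $R\in\Gamma$. Given an instance $\theta$, obtain $\theta'$ from $\theta^{\mathbf c}$ by replacing each flat atom $S(\mathbf z)$ with $\mathbf z\subseteq\mathbf u_S$. Consider
$$\Lambda\land(\mathbf u_R\subseteq\mathbf c)\land\theta',$$
where $\Lambda$ is the formula of Lemma 9 on fresh variables. If $\theta$ is satisfiable, the product of the teams from Lemma 6 and Lemma 9(1) is a model. Conversely, if there is a model, Lemma 9(2) gives one with $T[\mathbf u_S]=S$ for all $S\in\Gamma$. It satisfies $\theta^{\mathbf c}$ and $T[\mathbf c]\supseteq R$, so $\theta$ is satisfiable by Lemma 6. The reduction adds constantly many variables.

We turn to the upper bounds. For $\bar U\in\Gamma^m$, let $\mathrm{Max}(\bar U)$ be the possibly empty union of all models of $\Sigma\land\bigwedge_jU_j(\mathbf x_j)$. Let $\mathcal L_j:=\mathcal D_j\cap\Gamma$. Then $\phi$ is satisfiable iff some $\bar U\in\prod_j\mathcal L_j$ satisfies
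$$U_j\subseteq\mathrm{Max}(\bar U)[\mathbf x_j]\quad\text{for all }j.\tag{3}$$
Indeed, if $T$ is a model, the profile of $E(T)$ has this property. If $\bar U$ has it, then $\mathrm{Max}(\bar U)$ is a model with profile $\bar U$. Trying all $\bar U$ and using (2) puts $\mathrm{SAT}(\Delta)$ in EXP.

For $S\in\Gamma$, we have $S\subseteq\mathrm{Max}(\bar U)[\mathbf x_j]$ iff
$$\Sigma\land\bigwedge_{i\le m}U_i(\mathbf x_i)\land(\mathbf z\subseteq\mathbf x_j)\land\bigwedge_{i\le r}P_i(z_i)$$
is satisfiable over $\mathbb A\langle S\rangle$, where $\mathbf z$ is fresh. This holds because satisfiability over the factor $(\mathbb A,t)$ means that $t\in\mathrm{Max}(\bar U)[\mathbf x_j]$. For tame $\Delta$, Theorem 13 makes this a polynomial-time test. Guessing $\bar U$ and checking (3) gives membership in NP.

Finally, suppose that the atoms are also union closed. For nonempty $\mathcal S\subseteq\mathcal L_j$, put $\bigvee\mathcal S:=E(\bigcup\mathcal S)\in\mathcal L_j$. As $E$ is monotone and fixes $\Gamma$, this is the least member of $\Gamma$ containing $\bigcup\mathcal S$. The following algorithm rejects whenever it would take $\bigvee\emptyset$.

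1. Set $U_j:=\bigvee\mathcal L_j$ for all $j$.
2. Compute $\mathcal S_j:=\{S\in\mathcal L_j\mid S\subseteq\mathrm{Max}(\bar U)[\mathbf x_j]\}$ for all $j$.
3. Set $U_j:=\bigvee\mathcal S_j$ for all $j$. Accept if nothing changed, and otherwise return to Step 2.

Members of $\mathcal S_j$ are contained in $U_j$. So the relations $U_j$ only shrink, and there are $O(m)$ rounds. If $T$ is a model with profile in $\Gamma^m$, then by induction $T[\mathbf x_j]\subseteq U_j$ and $T[\mathbf x_j]\in\mathcal S_j$ in every round. Hence the algorithm does not reject a satisfiable formula. On acceptance,
$$U_j=E\big(\textstyle\bigcup\mathcal S_j\big)\subseteq E\big(\mathrm{Max}(\bar U)[\mathbf x_j]\big)\subseteq E(U_j)=U_j.$$
Thus $E(\mathrm{Max}(\bar U))$ satisfies $\Sigma$ and has profile $\bar U$, so it is a model. ∎

The arity parameter is settled by the type structure.

**Theorem 17.** Let $\Delta$ be a language over a finite domain. If $\Delta$ has a cyclic pair, then $\mathrm{SAT}_k(\Delta)$ is in P for every $k$, and $\mathrm{SAT}(\Delta)$ parameterized by the arity of inclusion atoms is in FPT. Otherwise $\mathrm{SAT}_k(\Delta)$ is NP-complete for every $k\ge r$, and the parameterized problem is paraNP-complete. The condition is decidable.

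*Proof.* The statements for fixed $k$ follow from Lemmas 10 and 11 and Proposition 2(2). For a formula of arity $k$, the structure $\mathbb M_{\max(k,r)}$ and the instance of Lemma 10 can be built in time $f(k)|\phi|^{O(1)}$ for a computable $f$. Guessing a solution gives membership in paraNP. If there is a cyclic pair, Proposition 2(3) gives membership in FPT. To decide the condition, test whether $\mathbb M_r$ is Taylor. ∎

We can now prove the trichotomy.

**Theorem 18.** Let $\Delta$ be a language over $\{0,1\}$. Then $\mathrm{SAT}(\Delta)$ is

1. in P, if $\Delta$ is tame and has a cyclic pair;
2. NP-complete, if $\Delta$ is tame and has no cyclic pair;
3. EXP-complete, if $\Delta$ is not tame.

*Proof.* The last two items follow from Theorems 16 and 17. For the first, let $E$ witness tameness, let $\Gamma$ be its range, and put $\mathbb A:=(\{0,1\};\Gamma)$. Every member of $E$ is a polymorphism of $\mathbb A$, because $E$ fixes $\Gamma$.

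**Claim III.** $\mathbb A$ satisfies (i) or (ii) of Proposition 5.

*Proof of Claim.* If all members of $E$ are constant, then $\Gamma$ consists of one subset of $\{0^r,1^r\}$, which is preserved by majority. If some nonconstant $f\in E$ has $f(0,\dots,0)=f(1,\dots,1)$, then $f$ excludes (iii). In the remaining case, $u(a):=f(a,\dots,a)$ is a permutation for some $f\in E$.

Let $R:=E(\{(0,1,\dots,1)\})\in\Gamma$. Each tuple of $R$ has the form $(u'(0),u'(1),\dots,u'(1))$ for an endomorphism $u'$ of $\mathbb A$. Let $\iota$ send 0 and 1 to the elements of $\mathbb A\langle R\rangle$ named by $P_1$ and $P_2$. Its coordinates are these endomorphisms, so $\iota$ preserves the relations in $\Gamma$. Its image lies in the core, which has an edge polymorphism $e$.

Let $\pi$ be the projection to the coordinate belonging to $u$. Then $u\pi\iota=u^2$ is the identity. Hence $u\pi e(\iota(x_0),\dots,\iota(x_\ell))$ is an edge polymorphism of $\mathbb A$. This excludes (iii): an edge operation is idempotent, and each of its positions contains $y$ in an identity with result $x$. ◁

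**Case (i).** Let $\mathbb A$ have an $(\ell+1)$-ary near-unanimity polymorphism. Replace each $\mathbf x\subseteq\mathbf y$ in $\phi$ by all atoms $x_{i_1}\cdots x_{i_\ell}\subseteq y_{i_1}\cdots y_{i_\ell}$. The resulting formula $\phi'$ has polynomial size and is implied by $\phi$.

If $T\models\phi'$, close $E(T)$ under the near-unanimity operation. This closure is monotone, commutes with projections and fixes $\Gamma$. So the result satisfies $\phi'$, and by Proposition 5(1) it satisfies $\phi$. Thus $\mathrm{SAT}(\Delta)$ reduces to $\mathrm{SAT}_\ell(\Delta)$, which is in P by Theorem 17.

**Case (ii).** Every member of $\Gamma$ is now a coset of a linear subspace, and all polymorphisms of $\mathbb A$ are affine. Take a cyclic pair $(F_0,C_0)$. By Lemma 7(1), choose $H$ preserving $\Delta$ such that $H\hat F_0$ fixes $\Gamma$. Then $(F,C):=(EHF_0,EHC_0)$ is a cyclic pair, and $F$ maps $r$-ary relations into $\Gamma$. The operation $\hat F$ fixes $\Gamma$, and so does $C^\circ$ by Lemma 7(2).

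It follows that all members of $F$ are polymorphisms of $\mathbb A$, and hence affine. If they are all constant, then $F$ maps every model to the same team of constant assignments, and we simply test this team. Assume otherwise.

Let $\operatorname{dir}T$ be the linear span of $\{s\oplus s'\mid s,s'\in T\}$. Since $F$ is closed under shifts, each block contains a variable on which some member of $F$ depends. Varying only this argument shows that
$$\operatorname{dir}T_i\subseteq\operatorname{dir}F(T_1,\dots,T_p)\quad\text{for all }i.\tag{4}$$

Extend $\Delta$ to $\Delta^+$ by the atoms $\{R\}$ for $R\in\Gamma$, and by the flat atom $x_1\oplus x_2\oplus x_3\oplus x_4=0$. Affine functions preserve this equation, so $(F,C)$ is a cyclic pair for $\Delta^+$. Hence $\mathrm{SAT}_k(\Delta^+)$ is in P for each fixed $k$.

Let $V$ be a linear space of assignments to the variables of $\phi$. Call a team *$V$-good* if it satisfies every $\mathcal D_j(\mathbf x_j)$, and each of its assignments $s$ satisfies
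$$s(\mathbf x)\oplus s(\mathbf y)\in V[\mathbf y]\quad\text{for every }\mathbf x\subseteq\mathbf y\text{ in }\Sigma.\tag{5}$$
Gaussian elimination turns (5) into homogeneous equations, each with an even number of variable occurrences. Affine functions preserve such equations, so $F$ preserves $V$-goodness.

These equations can be expressed with the four-variable equation. Repeatedly replace three summands by a fresh variable for their sum, and write $a\oplus b=0$ as $a\oplus b\oplus b\oplus b=0$. Using $\Delta^+$, we can therefore test in polynomial time whether a $V$-good team exists, and whether one has $T[\mathbf x_j]=R$ for given $j$ and $R\in\Gamma$.

Suppose that a $V$-good team exists. Let $W_j$ be the sum of the spaces $\operatorname{dir}R$ over all $R$ passing the test for $j$. Define the linear space
$$V':=\{s\mid s\text{ satisfies (5), and }s(\mathbf x_j)\in W_j\text{ for all }j\}.$$
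It is computable in polynomial time and depends monotonically on $V$.

**Claim IV.** Every $V$-good team $T$ with profile in $\Gamma^m$ has $\operatorname{dir}T\subseteq V'$. Moreover, some coset of $V'$ is $V$-good.

*Proof of Claim.* The first statement follows from the definition of $W_j$ and the linearity of (5). For the second, combine all $V$-good teams by repeatedly applying $F$, at least once. By (4), the result is a $V$-good team $T$ with profile in $\Gamma^m$ and $\operatorname{dir}T[\mathbf x_j]=W_j$ for all $j$. Pick $s\in T$. Then $T\subseteq s\oplus V'$ and
$$(s\oplus V')[\mathbf x_j]\subseteq s(\mathbf x_j)\oplus W_j=T[\mathbf x_j].$$
So $s\oplus V'$ has the same profile as $T$, and its assignments satisfy (5). ◁

The algorithm starts with the space $V$ of all assignments. It rejects if there is no $V$-good team, accepts if $V'=V$, and otherwise continues with $V'$. By monotonicity the spaces decrease, so there are at most $n+1$ rounds.

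If the algorithm accepts, Claim IV gives a $V$-good coset $T$ of $V$. For each $s\in T$, condition (5) says that $s(\mathbf x)\in s(\mathbf y)\oplus V[\mathbf y]=T[\mathbf y]$. Hence $T\models\phi$.

For the other direction, let $T_0\models\phi$, and let $T$ be the affine hull of $E(T_0)$. Taking the affine hull is monotone, commutes with projections and fixes $\Gamma$. So $T$ is a model with profile in $\Gamma^m$. It is $V$-good whenever $\operatorname{dir}T\subseteq V$, because $s(\mathbf x)$ and $s(\mathbf y)$ both lie in $T[\mathbf y]$. By Claim IV, this containment persists in every round. The algorithm therefore never rejects. ∎

## 6 Concluding Remarks

We classified the satisfiability problem for conjunctions of inclusion atoms and atoms from any fixed finite set of propositional team atoms. The two sources of hardness appear at different arities. In the absence of a cyclic pair, NP-hardness is already present at the arity $r$ of the language. EXP-hardness comes from the failure of tameness and uses inclusion atoms of growing arity. Horn clauses with literals exhibit only the second source: binary conjunction gives a cyclic pair, so the problem is in FPT although it is EXP-complete.

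Two questions remain. On domains with more than two elements, we have not shown that every tame language with a cyclic pair is tractable. We obtain this for union closed atoms and for bounded arity, and we obtain membership in NP in general. Second, our proofs use inclusion atoms to copy relations from one tuple of variables to another. They do not classify conjunctions of arbitrary team atoms when inclusion atoms are unavailable, which is the general problem for set constraints.
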